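\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{cite}
\usepackage{indentfirst}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\vv}[1]{\overrightarrow{#1}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\rank}{\operatorname{rank}}
\begin{document}
\title{The Dimension at Which LINE Becomes Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The network embedding method LINE~\cite{line} is commonly described as factoring a shifted Pointwise Mutual Information (PMI) matrix~\cite{wang,qiu}.
The derivation treats all inner products as free variables, which is not justified when the dimension is below the number $n$ of vertices.
We remove this assumption and determine how many dimensions the equivalence needs.
For LINE(2nd), dimension $4c+1$ suffices on every weighted directed network with core number (degeneracy) $c$, regardless of its size and maximum degree.
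On every edge set, $\Omega(c)$ dimensions are necessary for almost all weights.
The construction also lowers the known rank bound for exactly representing a graph of arboricity $\alpha$ from $4\alpha^2+1$ to $8\alpha-3$.
For LINE(1st), the equivalence fails in every dimension.
It is restored when no vertex is its own negative sample, but the required dimension then lies between $n-\omega$ and $n-1$, where $\omega$ is the clique number.
On sparse unweighted regular networks it is exactly $n-\omega$.
\end{abstract}

\section{Notation and Definitions}

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a network on the vertices $v_1,\dots,v_n$.
We write $w_{ij}>0$ for the weight of a directed edge $(i,j)\in\mathcal E$, and $w_{ij}=0$ for all other pairs.
Put $\deg^+(v_i)=\sum_j w_{ij}$ and $\vol=\sum_{i,j}w_{ij}$.
The network is \emph{undirected} if $w$ is symmetric with zero diagonal, and $\omega$ then denotes the size of its largest clique.

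Negative sampling~\cite{mikolov} draws $k>0$ samples per edge from a distribution $P$ on $\mathcal V$.
Here $P$ is arbitrary, so the $3/4$ power used by LINE is covered.
The \emph{negative weight} of a pair is
\begin{equation}\label{eq:b}
b_{ij}=k\cdot\deg^+(v_i)\cdot P(v_j),
\end{equation}
and we assume that it is positive.\footnote{The bound $4c+1$ does not need this assumption. A pair with $w_{ij}=b_{ij}=0$ is absent from the objective and can be ignored. An edge with $b_{ij}=0$ has target $+\infty$, and Lemma~\ref{lem:poly} allows arbitrary values on edges.}

The \emph{core number} $c\ge1$ is the largest integer for which there are nonempty vertex sets $I,J$ such that each vertex of $I$ sends at least $c$ edges to $J$ and each vertex of $J$ receives at least $c$ edges from $I$.
Let $\mathcal B$ be the bipartite graph with a vertex node and a context node for each $v_i$, in which vertex node $i$ is joined to context node $j$ when $(i,j)\in\mathcal E$.
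Every nonempty subgraph of $\mathcal B$ has a node with at most $c$ neighbors.
Deleting such nodes one by one and reversing the order, we number the nodes of $\mathcal B$ as $1,\dots,2n$ so that
\begin{equation}\label{eq:order}
S_x=\{y<x: y\text{ is adjacent to }x\}\quad\text{satisfies}\quad |S_x|\le c\quad\text{for all }x.
\end{equation}
We always have $c\le\sqrt{|\mathcal E|}$.
In an undirected network $c$ is the usual degeneracy.
There $\omega\le c+1$, planarity gives $c\le5$, and arboricity $\alpha$ gives $c\le2\alpha-1$.

A PMI matrix equals $-\infty$ on non-edges, so it can only be factored in a limit.
A \emph{minimizing sequence} in dimension $d$ is a sequence of $d$-dimensional embeddings along which the objective tends to its infimum over all $d$-dimensional embeddings.
We say that a method \emph{factors $M$ in dimension $d$} if its matrix of inner products converges entrywise to $M$ along every minimizing sequence.
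The least such $d$ is the \emph{threshold} of the method.
This notion concerns the global optimum of the expected objective, and not the behavior of a particular optimizer.

\section{Proofs}

Following the analysis of Skip-Gram by Levy and Goldberg~\cite{levy}, Wang, Wang and Ye~\cite{wang} derived the shifted PMI matrices of LINE, and Qiu et al.~\cite{qiu} treated DeepWalk, PTE and node2vec as well.
These arguments optimize each inner product separately.
For LINE(2nd), all inner products can be chosen freely only when $d\ge n$.
Davison and Austern~\cite{davison} allow $d\ll n$, but their convergence is asymptotic in $n$, holds on average over pairs, and assumes an exchangeable random graph.
They also show that using one vector per vertex can change the limit.

The closest results for a fixed network recover signs rather than values.
A Boolean matrix with at most $\Delta$ ones per row has sign rank at most $2\Delta+1$, by the polynomial method of Alon, Frankl and R\"odl~\cite{afr}; see also~\cite{chan20}.
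Bangachev et al.~\cite{bangachev} obtain large margins for such matrices at the cost of a logarithmic factor.
For networks of unbounded degree, the best bound in terms of arboricity that we know is $4\alpha^2+1$, due to Chanpuriya et al.~\cite{chan23}.
With one vector per vertex, Lee, Zhang and Kondor~\cite{lee} bound the dimension below by about half the size of the largest induced star.

We obtain a linear bound that also recovers the PMI values, together with lower bounds of the same order.
LINE(2nd) is treated first and LINE(1st) second.

\subsection{Threshold of LINE(2nd) for Matrix Factorization}

LINE(2nd) learns vertex vectors $\vv{v_i}$ and context vectors $\vv{u_j}$ in $\mathbb R^d$.
Collect them as the columns of $V$ and $U$, so that $X=V^\top U$ ranges over the $n\times n$ matrices of rank at most $d$.
We will show that its threshold $d_2$ is at most $4c+1$, and that this is optimal up to a constant factor.

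Expanding the expectation over negative samples, the objective of~\cite{line} becomes
\begin{equation}\label{eq:O2}
O_2(X)=\sum_{i,j}\ell_{ij}(X_{ij}),\qquad
\ell_{ij}(x)=w_{ij}\log(1+e^{-x})+b_{ij}\log(1+e^{x}).
\end{equation}
Define
\begin{equation}\label{eq:M2}
M^{(2)}_{ij}=\log\frac{w_{ij}}{b_{ij}}=\log\frac{w_{ij}}{\deg^+(v_i)\,P(v_j)}-\log k\ \in[-\infty,\infty).
\end{equation}
When $P$ is proportional to the in-degree, this is the shifted PMI matrix of~\cite{wang}.

On an edge, $\ell_{ij}$ is strictly convex, tends to infinity in both directions, and is minimal at $M^{(2)}_{ij}$.
On a non-edge, it is strictly increasing and tends to $0$ at $-\infty$.
Put $O_2^*=\sum_{i,j}\inf\ell_{ij}$.
Then, along any sequence, $O_2(X)\to O_2^*$ if and only if $X\to M^{(2)}$.
So if one feasible sequence tends to $M^{(2)}$, the constrained infimum is $O_2^*$ and every minimizing sequence tends to $M^{(2)}$.
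This gives the criterion
\begin{equation}\label{eq:criterion}
\begin{gathered}
\text{LINE(2nd) factors $M^{(2)}$ in dimension $d$}\\
\iff\ \text{$M^{(2)}$ is an entrywise limit of matrices of rank at most $d$.}
\end{gathered}
\end{equation}

\paragraph{The upper bound.}
We place the nodes in the order of Eq.~\ref{eq:order}.
Such orders have been used in matrix completion~\cite{bbs} and for embedding distance comparisons~\cite{avdiukhin}, and polynomials with double roots at the neighbors appear in~\cite{chan23}.
That paper multiplies two polynomial matrices entrywise, which squares the rank.
We add them instead, and let each new node cancel the contributions of its earlier neighbors.

\begin{lemma}\label{lem:poly}
For any real numbers $m_{ij}$, $(i,j)\in\mathcal E$, and any $T>0$, there is a matrix $X$ of rank at most $4c+1$ with
\begin{equation}\label{eq:fit}
X_{ij}=m_{ij}\ \text{ for }(i,j)\in\mathcal E,\qquad X_{ij}\le-T\ \text{ for }(i,j)\notin\mathcal E.
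\end{equation}
\end{lemma}

\begin{proof}
Write $m_{xy}$ for the value prescribed on an edge $\{x,y\}$ of $\mathcal B$.
We give each node $x\in\{1,\dots,2n\}$ a number $\lambda_x$ and a polynomial $p_x$ of degree at most $2c-1$, and set
\begin{equation}\label{eq:Y}
Y_{xy}=p_x(y)+p_y(x)-\lambda_x\lambda_y.
\end{equation}
This symmetric matrix has rank at most $2c+2c+1$.
It suffices to arrange, for all $y<x$, that $Y_{xy}=m_{xy}$ if $y\in S_x$ and $Y_{xy}\le-T$ otherwise.
The block of $Y$ with vertex nodes as rows and context nodes as columns is then the required $X$.

We proceed by induction on $x$.
Before step $x$ we maintain a function $f\in C^{2c}(\mathbb R)$ such that
\begin{equation}\label{eq:inv}
f^{(2c)}>0\ \text{ on }\mathbb R,\qquad f(y)=\lambda_y\ \text{ for }y=1,\dots,x-1.
\end{equation}
Initially $f(t)=e^t$.

At step $x$, enlarge $S_x$ to a set $S$ of exactly $c$ points by adding negative integers.
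Let $h$ be the polynomial of degree at most $2c-1$ that agrees with $f$ in value and first derivative on $S$.
By the remainder formula for Hermite interpolation, for every real $t$ there is a $\xi$ with
\begin{equation}\label{eq:hermite}
f(t)-h(t)=\frac{f^{(2c)}(\xi)}{(2c)!}\prod_{s\in S}(t-s)^2.
\end{equation}
Thus $f-h$ vanishes on $S$ and is positive elsewhere.
Let $r$ be a polynomial of degree at most $c-1$ with $r(y)=m_{xy}-p_y(x)$ for $y\in S_x$.
Put $p_x=r+\lambda_xh$, with $\lambda_x$ still to be chosen.
For every node $y<x$,
\begin{equation}\label{eq:step}
Y_{xy}=r(y)+p_y(x)-\lambda_x\bigl(f(y)-h(y)\bigr).
\end{equation}
If $y\in S_x$, this equals $m_{xy}$ for every $\lambda_x$.
Otherwise it tends to $-\infty$ as $\lambda_x\to\infty$.
Choose $\lambda_x\ge f(x)$ so large that all entries of the second kind are at most $-T$.

To restore Eq.~\ref{eq:inv}, replace $f(t)$ by
\begin{equation}
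f(t)+\bigl(\lambda_x-f(x)\bigr)\max(t-x+1,0)^{2c+1}.
\end{equation}
The added term is of class $C^{2c}$, has a nonnegative derivative of order $2c$, and vanishes for $t\le x-1$.
The new function takes the value $\lambda_x$ at $x$, which completes the step.
\end{proof}

Taking $m_{ij}=M^{(2)}_{ij}$ and $T\to\infty$, Eq.~\ref{eq:criterion} gives
\begin{equation}\label{eq:upper}
d_2\le4c+1.
\end{equation}
Taking $m_{ij}=1$ instead shows that the adjacency matrix has sign rank at most $4c+1$.
For an undirected network this is at most $8\alpha-3$, which is smaller than $4\alpha^2+1$ for every $\alpha\ge2$.\footnote{The lemma also covers the softmax objective that negative sampling replaces. With $m_{ij}=\log w_{ij}$ and $T\to\infty$, the softmax of row $i$ tends to $(w_{ij}/\deg^+(v_i))_j$. So that objective also reaches its unconstrained infimum in dimension $4c+1$.}

\paragraph{Short vectors.}
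The numbers $\lambda_x$ above may grow very quickly.
An extra logarithmic factor in the dimension avoids this.
We replace the polynomials by the dual vectors of Cand\`es and Tao~\cite{candes}; compressed sensing was applied to margins of row-sparse matrices in~\cite{bangachev}.

\begin{lemma}\label{lem:short}
Let $T>0$ and $|m_{ij}|\le T$ for all $(i,j)\in\mathcal E$.
Then Eq.~\ref{eq:fit} holds for some $X=V^\top U$ in dimension $O(c\log(en/c))$, with all columns of $V$ and $U$ of squared norm at most $19\sqrt c\,T$.
\end{lemma}

\begin{proof}
We use the existence of restricted isometries~\cite[Theorem 9.2]{foucart}: for $1\le s\le N$, there is a real matrix $\Phi$ with $N$ columns and $O(s\log(eN/s))$ rows such that $0.9\|z\|_2^2\le\|\Phi z\|_2^2\le1.1\|z\|_2^2$ whenever $z$ has at most $s$ nonzero entries.
The implied constant is absolute.
Take $N=2n$ and $s=2c$, and call the columns $g_1,\dots,g_{2n}$.
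By polarization, $|\langle\Phi z,\Phi z'\rangle|\le0.1\|z\|_2\|z'\|_2$ if $z$ and $z'$ have disjoint supports of size at most $c$.

Split any $z\in\mathbb R^{2n}$ as $z^0+z^1+\cdots$, in blocks of $c$ coordinates taken in decreasing order of magnitude.
Since $\|z^l\|_2\le\|z^{l-1}\|_1/\sqrt c$ for $l\ge1$,
\begin{equation}
\begin{aligned}
0.9\|z^0\|_2^2&\le\langle\Phi z^0,\Phi z\rangle-\sum_{l\ge1}\langle\Phi z^0,\Phi z^l\rangle\\
&\le\|z^0\|_2\Bigl(\sqrt{1.1}\,\|\Phi z\|_2+0.1\|z\|_1/\sqrt c\Bigr).
\end{aligned}
\end{equation}
For a set $S$ of at most $c$ nodes, with complement $\bar S$, we have $\|z_S\|_1\le\sqrt c\,\|z^0\|_2$.
Rearranging yields
\begin{equation}
\|z_S\|_1\le2\sqrt c\,\|\Phi z\|_2+\tfrac18\|z_{\bar S}\|_1.
\end{equation}
The left side is the support function of the cube $[-1,1]^S\times\{0\}^{\bar S}$.
The right side is that of the compact convex set $\{\Phi^\top p+q:\|p\|_2\le2\sqrt c,\ q_S=0,\ \|q\|_\infty\le1/8\}$, which therefore contains the cube.
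After scaling, for any $r\in[-4T,4T]^S$ there is a vector $p$ with
\begin{equation}\label{eq:dual}
\|p\|_2\le8\sqrt c\,T,\qquad\langle p,g_y\rangle=r_y\ \ (y\in S),\qquad|\langle p,g_y\rangle|\le T/2\ \ (y\notin S).
\end{equation}

For $x=1,\dots,2n$ in turn, choose $p_x$ by Eq.~\ref{eq:dual} with $S=S_x$ and $r_y=m_{xy}+2T-\langle p_y,g_x\rangle$.
This is allowed, because $y<x$ implies $x\notin S_y$ and hence $|r_y|\le7T/2$.
Put
\begin{equation}
Y_{xy}=\langle p_x,g_y\rangle+\langle p_y,g_x\rangle-2T.
\end{equation}
Then $Y_{xy}=m_{xy}$ on edges of $\mathcal B$, and $Y_{xy}\le T/2+T/2-2T=-T$ on non-edges.
With $a^2=8\sqrt c\,T$, assign $(p_x/a,\,ag_x,\,\sqrt{2T})$ to a vertex node $x$ and $(ag_y,\,p_y/a,\,-\sqrt{2T})$ to a context node $y$.
Their inner product is $Y_{xy}$, and their squared norms are at most $2.1a^2+2T\le19\sqrt c\,T$.
\end{proof}

With $m_{ij}=M^{(2)}_{ij}$, only non-edges contribute to the excess loss, so
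\begin{equation}\label{eq:excess}
O_2(X)-O_2^*\le\sum_{i,j}b_{ij}\,e^{-T}=k\cdot\vol\cdot e^{-T}.
\end{equation}

\paragraph{The lower bounds.}
We first count parameters, as is usual in matrix completion~\cite{bbs}.
Take $I,J$ from the definition of $c$, and let $F=\mathcal E\cap(I\times J)$.
Then $|F|\ge c(|I|+|J|)/2$.
If $d_2\le d$, Eqs.~\ref{eq:M2} and~\ref{eq:criterion} place the vector $(\log w_{ij})_{(i,j)\in F}$ in the closure of the image of the polynomial map
\begin{equation}\label{eq:map}
\bigl((\vv{v_i},\beta_i)_{i\in I},\ (\vv{u_j},\gamma_j)_{j\in J}\bigr)\longmapsto\bigl(\langle\vv{v_i},\vv{u_j}\rangle+\beta_i+\gamma_j\bigr)_{(i,j)\in F}.
\end{equation}
Fixing one $\beta_i$ at zero does not change the image and leaves $(d+1)(|I|+|J|)-1$ variables.
If $d+1\le c/2$, there are fewer variables than coordinates, so the coordinates are algebraically dependent.
The closure then lies in the zero set of a nonzero polynomial.
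This is a null set that does not depend on $k$ or $P$.
Hence
\begin{equation}\label{eq:generic}
d_2\ge\lfloor c/2\rfloor\quad\text{for Lebesgue-almost all weights on }\mathcal E.
\end{equation}
For an undirected network, take $I=J$ spanning a subgraph of minimum degree at least $c$, and keep only the coordinates with $i<j$.
At least $c|I|/2$ remain, and the same count gives $d_2\ge\lfloor c/4\rfloor$ for almost all symmetric weights.

Some networks need more, whatever their weights.
We adapt the sign-rank argument of~\cite{amy}.
Take a set $A$ of $2c+1$ vertices, and for each $c$-subset $S\subset A$ add a vertex joined exactly to $S$.
This undirected network has core number $c$.
Suppose that $\rank X\le2c-1$, that $|X_{ij}|\le\mu$ on edges, and that $X_{ij}\le-T<0$ on non-edges.
The columns indexed by $A$ have at least two independent linear dependencies, so they have one, $z\ne0$, with $\sum_jz_j=0$.
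After a change of sign, $z$ has at most $c$ negative entries.
Let $\zeta>0$ be its largest entry, so that $\|z\|_1\le4c\zeta$.
Let $S$ index its $c$ smallest entries.
The remaining entries are nonnegative and include $\zeta$.
The row $i$ of the vertex attached to $S$ therefore gives
\begin{equation}\label{eq:worst}
0=\sum_{j\in A}X_{ij}z_j\le(4c\mu-T)\zeta.
\end{equation}
Along a sequence tending to $M^{(2)}$ we can keep $\mu$ fixed while $T\to\infty$, which contradicts Eq.~\ref{eq:worst}.
So this network has $d_2\ge2c$.

Together, Eqs.~\ref{eq:upper}, \ref{eq:excess}, \ref{eq:generic} and~\ref{eq:worst} prove the following.

\begin{theorem}\label{thm:second}
Let $\mathcal G$ have core number $c$, and let $k$ and $P$ be arbitrary.
\begin{enumerate}
\item LINE(2nd) factors $M^{(2)}$ in every dimension $d\ge4c+1$.
\item For every $T>\max_{(i,j)\in\mathcal E}|M^{(2)}_{ij}|$, there are embeddings of dimension $O(c\log(en/c))$ and squared norm at most $19\sqrt c\,T$ that reproduce $M^{(2)}$ exactly on the edges and satisfy $O_2\le O_2^*+k\cdot\vol\cdot e^{-T}$.
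\item On every edge set, almost all weights give $\lfloor c/2\rfloor\le d_2\le4c+1$. On every undirected edge set, almost all symmetric weights give $\lfloor c/4\rfloor\le d_2\le4c+1$.
\item The largest threshold among networks of core number $c$ lies between $2c$ and $4c+1$.
\end{enumerate}
\end{theorem}

Part 3 cannot hold for all weights: if every $w_{ij}$ equals $1$, then $c=n$ but $M^{(2)}$ has rank at most one.
We do not determine the exact constant in part 4.

\subsection{Threshold of LINE(1st) for Matrix Factorization}

LINE(1st) learns a single vector $\vv{v_i}\in\mathbb R^d$ for each vertex of an undirected network.
Thus $X=V^\top V$ ranges over the positive semidefinite matrices of rank at most $d$.
We will show that the equivalence requires a change to the objective, and that even then it needs at least $n-\omega$ dimensions.

The objective $O_1$ is again the sum in Eq.~\ref{eq:O2}.
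Since $X$ is symmetric, we may replace $b_{ij}$ by $(b_{ij}+b_{ji})/2$ in $\ell_{ij}$.
The entrywise optimum is then
\begin{equation}\label{eq:M1}
M^{(1)}_{ij}=\log\frac{2w_{ij}}{b_{ij}+b_{ji}}.
\end{equation}
When $P$ is proportional to the degree, this is the closed form found in~\cite{wang}.\footnote{That paper goes on to write it as $2\,\mathrm{PMI}-\log k$. With the PMI defined there, the closed form equals $\mathrm{PMI}+\log2-\log k$.}
However, $M^{(1)}_{ii}=-\infty$, whereas $X_{ii}=\|\vv{v_i}\|_2^2\ge0$.
So LINE(1st) does not factor $M^{(1)}$ in any dimension.

The diagonal terms arise when a vertex is drawn as its own negative sample.
Discarding such samples gives
\begin{equation}\label{eq:O1}
O_1^\circ(X)=\sum_{i\ne j}\ell_{ij}(X_{ij}).
\end{equation}
Let $d_1$ be the threshold of $O_1^\circ$, with convergence to $M^{(1)}$ required only off the diagonal.
As in Eq.~\ref{eq:criterion}, the factorization holds in dimension $d$ exactly when some sequence of positive semidefinite matrices of rank at most $d$ converges in this sense.
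From here on, a non-edge is a pair of distinct nonadjacent vertices.

\paragraph{The upper bound.}
Let $Y$ equal $M^{(1)}$ on edges, $-T$ on non-edges, and $0$ on the diagonal.
Then $Y-\lambda_{\min}(Y)\mathrm{Id}$ is positive semidefinite and singular.
Letting $T\to\infty$ gives
\begin{equation}\label{eq:upper1}
d_1\le n-1.
\end{equation}

\paragraph{The lower bound.}
It is classical that $\mathbb R^d$ contains at most $d+1$ pairwise obtuse vectors.
Applied directly, this only bounds $d_1$ by the independence number minus one.
We combine its usual proof with Auerbach's choice of a basis of maximal determinant.

\begin{lemma}\label{lem:clique}
Let $\mu\ge0$, and let $X$ be positive semidefinite with $X_{ij}\le\mu$ on edges and $X_{ij}<-\mu n^2$ on non-edges.
Then $\rank X\ge n-\omega$.
\end{lemma}

\begin{proof}
Let the columns of an $n\times r$ matrix $Z$ be a basis of $\ker X$, where we may assume $r\ge2$.
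Choose a set $K$ of $r$ rows whose determinant has the largest absolute value.
Change the basis so that these rows form the identity matrix, and index the columns by $K$.
By Cramer's rule, all entries of $Z$ now lie in $[-1,1]$.
We claim that $K$ is a clique, so that $r\le\omega$.

Suppose that distinct $a,a'\in K$ are nonadjacent.
Let $z$ be column $a$ minus column $a'$.
Then $Xz=0$, $z_a=1$, $z_{a'}=-1$ and $\|z\|_\infty\le2$.
Write $z=z^+-z^-$ with $z^+,z^-$ nonnegative and of disjoint supports.
Since $Xz^+=Xz^-$,
\begin{equation}
0\le(z^+)^\top Xz^+=(z^+)^\top Xz^-=\sum_{i:\,z_i>0}\ \sum_{j:\,z_j<0}X_{ij}\,|z_i|\,|z_j|.
\end{equation}
The sum has at most $n^2/4$ terms, all off the diagonal, and each is at most $4\mu$.
The term $(a,a')$ is less than $-\mu n^2$.
So the sum is negative, a contradiction.
\end{proof}

A sequence tending to $M^{(1)}$ off the diagonal eventually satisfies the hypothesis with a fixed $\mu$.
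Therefore
\begin{equation}\label{eq:lower1}
d_1\ge n-\omega\ge n-c-1.
\end{equation}

\paragraph{Equality on regular networks.}
Let $\mathcal G$ be unweighted and $\Delta$-regular.
Let $P$ be uniform, as it is for any power of the degree, and suppose $n>\max(k\Delta,\,3\Delta+1)$.
Every edge then has the target $\mu=\log(n/(k\Delta))>0$.

Let $K$ be a maximum clique, and let $R$ consist of the other $s=n-\omega>2\Delta$ vertices.
Write $L$ and $L'$ for the Laplacians of the graphs of edges and of non-edges on $R$.
The second graph is connected, since otherwise $R$ would split into two completely joined parts, each of size at most $\Delta$.

Fix $T>0$.
Each vertex of $K$ has a non-neighbor in $R$.
So there is an $R\times K$ matrix $Y$ that equals $\mu$ on edges, is at most $-T$ on non-edges, and has all column sums equal to one number $-t<0$.
Set
\begin{equation}
\eta=\frac{t^2}{s\mu},\qquad Q=\eta\,\mathrm{Id}-\mu L+\tau L'.
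\end{equation}
The matrix $Q$ equals $\mu$ on edges and $-\tau$ on non-edges.
We have $Q\mathbf 1=\eta\mathbf 1$, and by connectivity all other eigenvalues tend to $+\infty$ with $\tau$.
Hence $Q$ is positive definite for large $\tau$, and $Q^{-1}\to\mathbf 1\mathbf 1^\top/(s\eta)$.
The matrix
\begin{equation}
X=\begin{pmatrix}Y^\top\\Q\end{pmatrix}Q^{-1}\begin{pmatrix}Y&Q\end{pmatrix}
=\begin{pmatrix}Y^\top Q^{-1}Y&Y^\top\\Y&Q\end{pmatrix}
\end{equation}
is positive semidefinite of rank $s$.
Every entry of its $K\times K$ block tends to $t^2/(s\eta)=\mu$.
For large $\tau$, it is thus within $1/T$ of $\mu$ on all edges and at most $-T$ on all non-edges.
Letting $T\to\infty$ and using Eq.~\ref{eq:lower1}, we obtain
\begin{equation}\label{eq:exact1}
d_1=n-\omega.
\end{equation}

\paragraph{The loss in low dimension.}
On the same networks, the failure at $d\ll n$ also shows in the value of the objective.
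With $b=k\Delta/n$, the infimum over all dimensions is
\begin{equation}\label{eq:star}
n\Delta\Bigl[\log(1+b)+b\log\Bigl(1+\frac1b\Bigr)\Bigr]\le k\Delta^2\Bigl[1+\log\Bigl(1+\frac n{k\Delta}\Bigr)\Bigr].
\end{equation}
Now fix $d\ge1$, put $\rho=(d/n)^{1/3}$, and assume $\rho<1/10$.
We have $O_1^\circ(X)\ge bH$, where $H=\sum_{i\ne j}\log(1+e^{X_{ij}})$.
Call $\vv{v_i}$ \emph{long} if $X_{ii}>\rho n$, and let $q$ be the number of long vectors.

Suppose first that $q\ge4\rho n$, so that $q\ge4d$.
Let $C$ be the Gram matrix of the long vectors after normalization.
It has trace $q$ and rank at most $d$, so $\sum|C_{ij}|\ge\sum C_{ij}^2\ge q^2/d$.
Since also $\sum C_{ij}\ge0$, its positive off-diagonal entries sum to at least $q^2/(2d)-q\ge q^2/(4d)$.
From $\log(1+e^x)\ge\max(x,0)$ we get
\begin{equation}
H\ge\rho n\cdot\frac{q^2}{4d}\ge4n^2.
\end{equation}

Suppose instead that $q<4\rho n$.
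Over the $n-q$ remaining vectors, $\sum_{i\ne j}X_{ij}\ge-\sum_iX_{ii}\ge-\rho n^2$.
From $\log(1+e^x)\ge\log2+x/2$ and $n\le\rho n^2$ we get
\begin{equation}
H\ge(n-q)(n-q-1)\log2-\frac{\rho n^2}2\ge(1-10\rho)\,n^2\log2.
\end{equation}
In both cases, and trivially when $\rho\ge1/10$,
\begin{equation}\label{eq:gap}
O_1^\circ(X)\ge\bigl(1-10(d/n)^{1/3}\bigr)\,k\Delta n\log2.
\end{equation}

Together, Eqs.~\ref{eq:upper1}, \ref{eq:lower1}, \ref{eq:exact1} and~\ref{eq:gap} prove the following.

\begin{theorem}\label{thm:first}
Let $\mathcal G$ be undirected with clique number $\omega$, and let $k$ and $P$ be arbitrary.
\begin{enumerate}
\item With the objective $O_1$, LINE(1st) does not factor $M^{(1)}$ in any dimension.
\item With the objective $O_1^\circ$, it factors $M^{(1)}$ off the diagonal exactly in the dimensions $d\ge d_1$, where $n-\omega\le d_1\le n-1$.
\item If $\mathcal G$ is unweighted and $\Delta$-regular, $P$ is uniform and $n>\max(k\Delta,\,3\Delta+1)$, then $d_1=n-\omega$, and every $d$-dimensional embedding satisfies Eq.~\ref{eq:gap}.
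\end{enumerate}
\end{theorem}

On the networks of part 3, $O_2$ and $O_1^\circ$ have the same unconstrained infimum, which by Eq.~\ref{eq:star} is $O(\log n)$ for fixed $k$ and $\Delta$.
LINE(2nd) approaches it in a constant dimension, whereas the loss of LINE(1st) stays $\Omega(n)$ whenever $d=o(n)$.

\end{document}
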